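# The Worst-Case Complexity of the Outcome Space Branch and Bound-Outer Approximation Algorithm for Convex Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's Outcome Space Algorithm minimizes a product of $p$ convex functions by pairing each cutting plane with one bisection. We show that, for fixed $p\ne5$ and uniformly conditioned instances, its worst-case number of steps at tolerance $\varepsilon$ is $\varepsilon^{-\alpha_p+o(1)}$, where $\alpha_p=\max\{(p-1)/2,\ p-3\}$. For $p=5$ we show only that the exponent lies between $2$ and $2.05$. The lower bounds use linear instances that depend on $\varepsilon$, and they hold under every tie-breaking rule when the linear programs are solved to basic solutions. The exponent $p-3$ arises because many rectangles with outdated bounds are bisected while they repeat the same cut. A small change to the branching step gives $O(\varepsilon^{-(p-1)/2})$ steps for every $p$.

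**Key words:** Multiplicative programming, Branch and bound, Outer approximation, Worst-case complexity

## 1. Introduction

Let $p\ge2$, let $D\subset\Re^n$ be nonempty, compact and convex, and let $f_1,\dots,f_p$ be convex functions that are positive on $D$. We study the problem

$$(P_D)\qquad \phi=\min\prod_{j=1}^p f_j(x),\quad\text{s.t. }x\in D.$$

It is NP-hard even for $p=2$ and linear data [11]. Because $p$ is usually small, many methods work in the outcome space $\Re^p$, often by outer approximation [10, 14, 15]. Benson [2] avoided the vertex computations of outer approximation by combining it with branch and bound. Each step of his algorithm solves one convex program, adds at most one cut and bisects one rectangle. He proved convergence but gave no rate.

In this algorithm, the bound and the trial point of a rectangle are computed once, when the rectangle is created. They are not revised when other rectangles produce cuts. It is natural to ask what this costs.

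The two ingredients have been analyzed separately. For branch and bound with given relaxations, the number of rectangles is governed by the order of convergence of the bounds [4, 8]. Iteration estimates for another outcome space branch and bound method appear in [7]. For pure outer approximation in $\Re^p$, the exponent $(p-1)/2$ goes back to Dudley [5] and to Bronshtein and Ivanov [3]. It is attained by algorithms in vector optimization [1], and Pirani [12] proves the analogous bound in DC programming. The interaction of cuts with branching has been studied in an abstract model of integer programming [9]. To our knowledge, none of this work treats outdated bounds, and no rate was known for the algorithm of [2].

Since Benson's bounds have second-order accuracy, each ingredient suggests the exponent $(p-1)/2$. This article shows that the suggestion is correct for $p\le4$ and false for every $p\ge6$, where the exact exponent is $p-3$. The ratio of the two exponents tends to $2$ as $p$ grows.

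Section 2 states the algorithm and the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives the modified branching step, and Section 6 contains concluding remarks. One covering argument is deferred to the Appendix.

## 2. The algorithm and the main results

We keep the differentiability and Slater assumptions of [2]. Choose $\hat y$ with $\hat y_j>\max_D f_j$, and put

$$Y=\{y\mid f(x)\le y\le\hat y\text{ for some }x\in D\},\qquad g(y)=\prod_j y_j .$$

Then $\phi=\min_Y g$. Fix a point $y^I\in\operatorname{int}Y$. For a rectangle $H=[h^1,h^2]\subset\Re^p_+$, let $q_H=\max\{q_1,q_2\}$, where $q_i$ is the tangent plane of $g$ at $h^i$. Then $q_H\le g$ on $H$ [2, Theorem 3.3].

OUTCOME SPACE ALGORITHM

**Step 0.** Set $Z=H^0=[0,\hat y]$, $y^{H^0}=0$, $LB(H^0)=0$ and $UB=g(y^I)$. The only live rectangle is $H^0$.

**Step k.1.** Select a live rectangle $H$ with least $LB(H)$. Find the first point $w^H$ of $Y$ on the segment from the trial point $y^H$ to $y^I$. Set $UB=\min\{UB,g(w^H)\}$.

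**Step k.2.** Stop if $UB-LB(H)\le\varepsilon$.

**Step k.3.** If $w^H\ne y^H$, intersect $Z$ with a halfspace that supports $Y+\Re^p_+$ at $w^H$. This is the *cut* of $H$.

**Step k.4.** Replace $H$ by the two halves obtained by bisecting a longest edge. For each half $H'$, let $Z_{H'}$ be the current $Z$, let $y^{H'}$ minimize $q_{H'}$ over $Z_{H'}\cap H'$, and set $LB(H')=q_{H'}(y^{H'})$, or $+\infty$ if that set is empty. Discard rectangles with $LB>UB$.

This is the algorithm of [2, Section 4]. The maximum with the parent's bound taken there is redundant, because $\nabla g$ is monotone on $\Re^p_+$ and so $q_{H'}\ge q_H$ on $H'$. Case 1 there picks $y^{H'}=h^1$ when this corner is feasible, and the corner is then a minimizer.

A *run* is any execution of the algorithm. A *simplex run* is one in which the linear programs that give the cuts and the trial points [2, Section 5] are solved to basic solutions. Let $\mathcal C(p,\kappa)$ be the class of instances, with any $n$, in which $f_j\ge\kappa$ on $D$, $\hat y_j\le1/\kappa$, and $Y$ contains the ball of radius $\kappa$ about $y^I$. Put $\alpha_p=\max\{(p-1)/2,\ p-3\}$.

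THEOREM 2.1. *Fix $p\ge2$ and $\kappa>0$. Uniformly on $\mathcal C(p,\kappa)$, every run stops within $O(\varepsilon^{-\alpha_p}\log^6(1/\varepsilon))$ steps if $p\ne5$, and within $O(\varepsilon^{-2.05})$ steps if $p=5$.*

THEOREM 2.2. *For each $p\ge2$ there are $\kappa,c,C>0$ such that, for every small $\varepsilon$, the class $\mathcal C(p,\kappa)$ contains the following instances, in which $D$ is a polytope and $f(x)=x$.*

*(a) An instance on which every run takes at least $c\,\varepsilon^{-(p-1)/2}$ steps.*

*(b) If $p\ge4$, an instance with $O(\varepsilon^{-(p-1)/2})$ constraints on which every simplex run takes at least*
$$\varepsilon^{-(p-3)}\exp\big(-C\sqrt{\log(1/\varepsilon)}\,\log\log(1/\varepsilon)\big)\ \text{ steps.}$$

From now on $\varepsilon$ is small, and $c,C$ denote positive constants that depend only on $p$ and $\kappa$ and may change from line to line. Write $\delta_H$ for the diameter of $H$. Rectangles of depth $j$ have a common diameter of order $2^{-j/p}$, and all their sides are of that order. We use three elementary facts throughout.

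- On $H$, the function $g-q_H$ lies between $0$ and $C\delta_H^2$ and is $C\delta_H$-Lipschitz.
- The trial point of a rectangle satisfies the cuts of all its ancestors.
- A live rectangle containing a point $y$ of the current $Z$ has $LB\le g(y)$. The selected bounds are nondecreasing and at most $\phi$.

LEMMA 2.1. *Every selected $H$ satisfies $|y^H-w^H|\le C\delta_H$ and lies within $C\delta_H$ of the surface $\{g=\phi\}$. Hence $O(\delta^{-(p-1)})$ selected rectangles have diameter at least $\delta$.*

*Proof.* Let $P$ be the parent of $H$. Suppose that $P$ has a cut, with inward unit normal $\nu$. Since $\langle\nu,y^I-w^P\rangle\ge\kappa$ and $y^H$ satisfies the cut,
$$|y^P-w^P|\le C\langle\nu,w^P-y^P\rangle\le C\langle\nu,y^H-y^P\rangle\le C\delta_P.$$
If $P$ has no cut, then $y^P\in Y$. In both cases $\operatorname{dist}(y^H,Y)\le C\delta_H$, and the ball about $y^I$ gives $|y^H-w^H|\le C\delta_H$. Finally, $g(y^H)\le\phi+C\delta_H^2$ and $g(w^H)\ge\phi$. The count follows by comparing volumes at each depth. □

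## 3. Upper bounds

### 3.1. CONVERSION TO A CONVEX FUNCTION OF $p-1$ VARIABLES

Put $d=p-1$. Consider the first $N$ steps of a run, and suppose that none of them stops. Call the rectangles selected in these steps *nodes*. Let $\phi_0$ be the larger of $\phi-\varepsilon$ and the bound selected in step $N$. Then $\phi_0\le\phi$, and every node satisfies
$$LB(H)\le\phi_0,\qquad g(w^H)\ge\phi_0+\varepsilon .$$

Let $\delta_0=c_0\sqrt\varepsilon$, where $c_0$ is a small constant. Call a node *small* if $\delta_H\le\delta_0$, and call a maximal small node a *top*. By Lemma 2.1, only $O(\varepsilon^{-d/2})$ nodes are tops or are not small. A small node has $g(y^H)\le\phi_0+C\delta_0^2<g(w^H)$, so it has a cut.

Move the origin to $y^I$. Let $\Gamma\ge\Gamma_0$ be the gauges of $Y+\Re^p_+$ and of the convex set $\{y>0\mid g(y)\ge\phi_0\}$. Both are $1/\kappa$-Lipschitz. By the implicit function theorem, $\Gamma_0$ has uniformly bounded derivatives up to order three in a fixed neighborhood of the small nodes. The cut of $H$ has the form $\Gamma_H\le1$, where $\Gamma_H\le\Gamma$ is linear and equals $\Gamma$ on the ray through $y^H$. For a small node $H$ with a descendant node $H'$,
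$$\Gamma(w^H)=1,\qquad \Gamma_0(w^H)\le1-c\varepsilon,\qquad \Gamma_H(y^{H'})\le1\le\Gamma_0(y^{H'})+C\delta_0^2. \tag{1}$$

On each top, one of the $2p$ signed coordinates is at least $c$. It suffices to count the nodes under the tops that share this coordinate. Identify the hyperplane on which it equals $1$ with $\Re^d$. Let $F,G,F_H$ be the restrictions of $\Gamma,\Gamma_0,\Gamma_H$ to it, and let $z_H$ be the central projection of $y^H$. Then $|z_H|\le C$, and $|z_H-z_{H'}|\le C\delta_H$ for descendants $H'$ of $H$. By Lemma 2.1, a ball of radius $\delta$ contains $O(1)$ of the points $z_H$ with $\delta_H=\delta$.

For a given top, let $T$ be the tangent plane of $G$ at its point $z$. Put $\varepsilon_0=C\delta_0^2$, $\psi=F-T-\varepsilon_0$ and $\ell_H=F_H-T-\varepsilon_0$. If $c_0$ is small, then (1) gives, for the nodes under this top,
$$\psi\ge-\varepsilon_0,\quad \psi\ge\ell_H,\quad h_H:=\psi(z_H)=\ell_H(z_H)\ge c\varepsilon\ge\varepsilon_0,\quad \ell_H(z_{H'})\le0, \tag{2}$$
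where $H'$ is any proper descendant of $H$.

Let $v_H=\nabla\ell_H$ and $s_H=|v_H|\le C$. Call a small node *inner* if it has a child that is a node. It suffices to count inner nodes. By (2), they satisfy
$$c\varepsilon\le h_H\le Cs_H\delta_H. \tag{3}$$
For inner $H$, let $S_H$ be the largest $s_{H'}$ over the inner nodes $H'\subseteq H$. Put $A_H=S_H\delta_H/\varepsilon$, so that $c\le A_H\le C\delta_H/\varepsilon$.

Write $\partial_h$ for the $h$-subdifferential, and let $V_H=\partial_{3h_H}\psi(z_H)$. For any $H'$ under the same top and $0\le t\le1$, the function $t\ell_{H'}-(1-t)\varepsilon_0$ is a minorant of $\psi$. Therefore
$$tv_{H'}\in V_H\quad\text{whenever }0\le t\le1\text{ and }t\,\ell_{H'}(z_H)\ge-h_H. \tag{4}$$
In particular, $V_H$ contains $0$ and $v_H$.

DEFINITION 3.1. Fix a small $\eta>0$. An inner node $H$ is *bent* if, for some inner $H'\subseteq H$, the set $V_{H'}$ contains a two-dimensional disc of radius $\eta h_{H'}/\delta_H$.

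### 3.2. CHAINS OF NODES THAT ARE NOT BENT

Along such a chain the cuts behave like Newton steps in one variable. Inequality (5) below is an approximate form of Radzik's inequality for Newton's method [13].

LEMMA 3.1. *Let $H_1,\dots,H_J$ be inner nodes that are not bent, each a child of the preceding one. Then $2^J\le CA_{H_1}^{4p/(2p+1)+O(\eta)}$.*

*Proof.* We use $i$ as a subscript in place of $H_i$, and put $\nu_i=v_i/s_i$. Suppose that $h_i\le h_j$. We have $\ell_j(z_i)\ge-Cs_j\delta_1$. By (3) and (4), $V_i$ contains $0$, $c(h_i/\delta_1)\nu_i$ and $c(h_i/\delta_1)\nu_j$. Since $H_1$ is not bent, the sine of the angle between $\nu_i$ and $\nu_j$ is $O(\eta)$. The chain therefore splits into two classes, within each of which all angles are $O(\eta)$.

Let $i<j$ belong to one class, and put $\omega=|\nu_i-\nu_j|$. From $\ell_i(z_j)\le0$ we get $\langle\nu_i,z_i-z_j\rangle\ge h_i/s_i$. Hence
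$$h_i\ge\ell_j(z_i)\ge h_j+s_jh_i/s_i-Cs_j\omega\delta_i .$$
By (4), $tv_j\in V_i$ for $t=\min\{1,ch_i/(s_j\omega\delta_i)\}$. The triangle with vertices $0,v_i,tv_j$ has inradius at least $c\min\{\omega s_i,\omega s_j,h_i/\delta_i\}$. Since $H_i$ is not bent, $\omega\delta_i\min\{s_i,s_j\}\le C\eta h_i$. Substituting this in the last display gives
$$\frac{h_j}{h_i}+\frac{s_j}{s_i}\le1+C\eta. \tag{5}$$
Thus $h_js_j\le h_is_i/b$, where $b=4-O(\eta)$.

By (3), $c\varepsilon^2/\delta_i\le h_is_i\le CS_{H_1}^2\delta_1$. If the class of $H_J$ has $J'$ members, then $b^{J'}\le CA_{H_1}^22^{-J/p}$ and $b^{J-J'}\le CA_{H_1}^2$. Multiplying these two inequalities proves the lemma. □

LEMMA 3.2. *At most $C\,2^{j(p-2)/p}\log(1/\varepsilon)$ inner nodes lie $j$ levels below a given inner node $H$.*

*Proof.* Consider those with slope in $[s,2s)$, and let $\delta$ be their diameter. By (3), their points $z$ lie in the convex set $\{\psi\le Cs\delta\}$. A move of length $O(\delta)$ along the node's own slope leaves this set. So the points lie within $O(\delta)$ of the boundary of a convex set, and in a ball of radius $C\delta_H$. That region has volume $O(\delta\,\delta_H^{d-1})$, so it contains $O((\delta_H/\delta)^{d-1})$ of the points. Now sum over dyadic $s$. □

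### 3.3. COUNTING THE NODES

LEMMA 3.3. *For given $\delta$ and $s$, the number of inner nodes with $\delta_H=\delta$ and $s\le S_H<2s$ that are tops or are bent is at most $C_\eta\,\delta^{3-d}(s\varepsilon)^{-1}\log^2(1/\varepsilon)$.*

*Proof.* See the Appendix.

*Proof of Theorem 2.1.* Assign each inner node to the smallest top or bent node containing it. By Lemmas 3.1 and 3.2, at most $CA_H^{\beta}\log^2(1/\varepsilon)$ nodes are assigned to $H$, where
$$\beta=\frac{4(p-2)}{2p+1}+O(\eta).$$
There are $O(\log^2(1/\varepsilon))$ choices of a depth and a dyadic $s$. By Lemma 3.3, the number of inner nodes is at most $C_\eta\log^6(1/\varepsilon)$ times the maximum of
$$\delta^{5-p}\varepsilon^{-2}A^{\beta-1}\qquad\text{over }\ c\varepsilon\le\delta\le\delta_0,\quad c\le A\le C\delta/\varepsilon .$$
Take $\eta$ small. If $p\le4$, then $\beta<1$, and the maximum is $O(\varepsilon^{-(p-1)/2})$. If $p\ge6$, then $\beta<2$, and the expression is at most $C\delta^{6-p}\varepsilon^{-3}=O(\varepsilon^{-(p-3)})$. If $p=5$, then $\beta=12/11+O(\eta)$, and the maximum is $O(\varepsilon^{-2-1/22-O(\eta)})$. Since $1/22<0.05$, the theorem follows. □

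## 4. Lower bounds

Part (a) of Theorem 2.2 is the classical cap argument. Let $\mathbf 1$ be the vector of ones.

*Proof of Theorem 2.2(a).* In $[1/2,2]^p$, choose a polytope $D$ between $\{g\ge1+\varepsilon\}$ and $\{g\ge1\}$. Take $\hat y=3\cdot\mathbf 1$ and $y^I=2\cdot\mathbf 1$. At termination $g\ge1-\varepsilon$ on $Z$, so the cuts remove the whole surface $\{g=1-2\varepsilon\}$ near $\mathbf 1$. If two points of this piece of surface are $C\sqrt\varepsilon$ apart, their midpoint lies in $Y$, so no single cut removes both. Hence there are at least $c\varepsilon^{-(p-1)/2}$ cuts. □

For part (b), we build a planar system whose inequalities can only be discovered one at a time. We then repeat it along $p-3$ further directions. Each time one rectangle discovers an inequality, the bounds of its neighbors become outdated, and all of them must be bisected before the next discovery.

Put
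$$m=p-3,\qquad L=\Big\lceil\sqrt{p\log_2(1/\varepsilon)}\Big\rceil,\qquad R=2^{6L},\qquad W=L^4 .$$
Note that $R=\varepsilon^{-o(1)}$.

### 4.1. A PLANAR SYSTEM

For $X\in\Re^2$, let $\tau_r(X_1)=L(2rX_1-r^2)$, and define
$$b_0=W(X_1+1)+X_2,\qquad b_1=-R^2X_1,\qquad b_2=R^2(\tau_L(X_1)-X_2),$$
$$\ell_{r,0}=2^L4^{L-r}(r-X_1),\qquad \ell_{r,i}=2^L4^{2L-i}(\tau_r(X_1)+i-X_2)\qquad(1\le r,i\le L).$$
Number the pairs $(r,i)$, $0\le i\le L$, lexicographically by $k=1,2,\dots$. We call $k$ the *rank* and $r$ the *stage*, and we write $\ell_k$ for $\ell_{r,i}$. Put
$$b=\max_jb_j,\qquad \Psi=\max\{b,\max_k\ell_k\},\qquad X^k=(r,Lr^2+i),\qquad \theta_k=b_0(X^k).$$
Say that $k$ is *maximal at* $X$ if $\ell_k(X)=\Psi(X)$.

LEMMA 4.1. *The following hold for large $L$.*

*(a) $b\ge W/2$, $|X|\le2b$, $b_0\ge-b/R$ and $\Psi\ge W(L+1)$. If some rank is maximal at $X$, then $\Psi(X)\le2R$.*

*(b) The functions $b_1,b_2,\ell_1,\dots,\ell_k$ are nonpositive at $X^k$.*

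*(c) If $X_1<r+\frac12$ for an integer $r\ge1$, then no rank beyond $(r+1,0)$ is maximal at $X$.*

*(d) Suppose that $\theta\ge b(X)$, and that $\theta$ equals $b_1(X)$ or some $\ell_{s,0}(X)$. If $\theta\le\theta_k+\frac14$, where $k$ has stage at least $2$, then no rank beyond $k+1$ is maximal at $X$.*

*Proof.* (a) We have $X_1\ge-b/R^2$ and $X_2\ge2L^2X_1-L^3-b/R^2$. Hence
$$b\ge b_0\ge W-L^3-(W+2L^2+1)\,b/R^2 .$$
This gives the first and third claims. The same bounds on the negative parts of $X_1$ and $X_2$ give $W|X_1|+|X_2|\le2b$. They also give $\ell_k\le b/2+R$, which proves the last claim. If $\Psi\le W(L+1)$, then $\ell_{L,0}$ and $b_2$ force $X_1\ge L-o(1/W)$ and $X_2\ge L^3-2$. Then $b_0>W(L+1)$, a contradiction.

(b) Use $\tau_s(r)=Lr^2-L(r-s)^2$.

(c) For $i\ge1$ and $s\ge r+1$ we have $\ell_{s-1,i}>\ell_{s,i}$, because $X_1<s-\frac12$. For $s\ge r+2$ we have $\ell_{s-1,0}>\ell_{s,0}$, because $s-1-X_1>\frac13$.

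(d) Let $k=(r,i)$, and put $s=0$ if $\theta=b_1(X)$. Since $0<\theta\le2L^5$, we have $X_1=s-o(1/W)$ and $X_2\ge-L^3-2$. The inequality $b_0(X)\le\theta_k+\frac14$ then forces $s\le r$. If $s<r$ or $i=L$, apply (c). Otherwise $X_2\le Lr^2+i+\frac14+o(1)$, so $\tau_r(X_1)+i+1-X_2>\frac12$. Thus $\ell_{r,i+1}$ exceeds $\ell_{r+1,0}$ and every later function of stage $r$. Part (c) excludes the remaining ranks. □

### 4.2. THE INSTANCE

Take $\hat y=3\cdot\mathbf 1$ and $y^I=(1,1,2,\dots,2)$. Let $\sigma(y)=2-(y_3+\dots+y_p)/(p-2)$. Near $\mathbf 1$ we use the projective coordinates
$$\xi=\frac{(y_1-y_2,\ y_1+y_2-2)}{\sigma},\qquad u=\frac{Q(y_3-y_p,\dots,y_{p-1}-y_p)}{\sigma}\in\Re^m,\qquad t=\frac1\sigma .$$
Hyperplanes remain hyperplanes, and moving toward $y^I$ increases $t$ while fixing $(\xi,u)$. The set $\{g\ge1\}$ becomes $\{t\ge G(\xi,u)\}$. Here $G$ is smooth, even in $\xi_1$, and strongly convex on a small ball $\Omega$ about $0$. Choose the invertible matrix $Q$ so that $\nabla_u^2G(0)=I$.

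Next choose $\kappa$ so small that every $y\ge(1-\kappa)\mathbf 1$ with $g(y)\le1$ lies over the interior of $\Omega$. Then choose a small closed cube $U\subset\Re^m$ such that $\nabla_u^2G(0,u)$ is within $1\%$ of $I$ on $U$, and such that the manifold
$$\mathcal M=\{(0,u,G(0,u))\mid u\in U\}\subset\{y_1=y_2=1,\ g=1\}$$
satisfies $y>(1-\kappa)\mathbf 1$ and $1<y_3/y_4<2$.

Put $\Lambda=R^8\sqrt\varepsilon$ and $\rho=R^{-4}\sqrt\varepsilon$. A *site* is a point $a\in\Lambda\mathbb Z^m$ within $\Lambda$ of $U$. It is *central* if it lies in the concentric cube with half the side of $U$. For each site we will choose a point $u_a$ with $|u_a-a|\le\Lambda/L$. Let $T_a$ be the tangent plane of $G$ at $(0,u_a)$, and let $y^a$ be the point of tangency. Define the local coordinates
$$X=\frac{\xi}{R^3\varepsilon},\qquad \theta=WL+\frac{t-T_a(\xi,u)}{\varepsilon}.$$
The *planes of* $a$ are the inequalities
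$$\theta\ge b_j(X),\qquad \theta\ge\ell_k(X),\qquad \theta\ge b_0(X)+\varphi_e(u)\quad(e\in\{-1,1\}^m),$$
where
$$\varphi_e(u)=R^4\Big(\frac{\langle e,u-u_a\rangle}{3\rho}-1\Big).$$
We call those of the last type *fences*. In the coordinates $(\xi,u,t)$, the slope of every plane of $a$ is within $o(1)$ of the slope of $T_a$.

We claim that these planes imply $t\ge G$ on the tube $\{|\xi|\le R^{-4},\ u\in U\}$. Take $a$ nearest to $u$, put $v=u-u_a$, and let $M$ be the largest right-hand side among the planes of $a$. By Taylor's formula and Lemma 4.1(a),
$$(G-T_a)/\varepsilon\le0.51|v|^2/\varepsilon+CM/R,\qquad M-WL\ge M/(L+1).$$
If $|v|_1\le100\rho$, then $|v|^2/\varepsilon=o(1)$, and the claim follows. Otherwise
$$0.51|v|^2/\varepsilon\le0.26R^4|v|_1/\rho\le0.82\max_e\varphi_e\le0.83M$$
and $WL=o(M)$, so the claim follows again.

Cover the rest of $\Omega$ by *background planes*. These are the tangent planes of $G$ at a $\Lambda$-net of the complement of the tube, raised by $C\Lambda^2$. Let $F$ be the maximum of all planes, regarded as functions $t$ of $(\xi,u)$. Then $F\ge G$ on $\Omega$.

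Let $D$ consist of the points of $[1-\kappa,5/2]^p$ that satisfy all planes, with the denominator $\sigma$ cleared, and let $f(x)=x$. There are $O(\varepsilon^{-(p-1)/2})$ constraints. Each plane is close to $\sum y_j\ge p$, so it has a positive normal and is slack wherever some coordinate is at least $5/2$. Thus $Y$ is the part of $[1-\kappa,3]^p$ satisfying all planes. The instance lies in $\mathcal C(p,\kappa)$, and $\phi\ge1$.

The linear program for the cut in [2, Section 5] ranges over normalized nonnegative combinations of the active constraint normals. Here its basic solutions use a single constraint. So in a simplex run, every cut is a bound $y_j\ge1-\kappa$ or a plane attaining $F$ above the trial point.

The *core* of $a$ is the set $\{|X|\le4R,\ |u-u_a|_1\le6\rho\}$. Let $a$ be central, let $a'\ne a$ be a site, and put $\Delta=|u_a-u_{a'}|$. Then the following hold.

**(A)** Within distance $\varrho$ of $(0,u_a)$, each plane of $a'$ lies at least $c\Delta^2-C\varrho\Delta$ below the corresponding plane of $a$. If $\varrho\le L^2\Lambda$, the background planes lie at least $cR^{-8}$ below $G$ there.

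**(B)** Over the core of $a$, the planes of $a$ are within $R^5\varepsilon$ of $G$, and those of $a'$ lie between $G-C\Delta^2$ and $G-c\Delta^2$.

**(C)** A plane $\ell_k$ of $a$ attains $F$ only over the core of $a$, and there $\theta\le2R$.

For (A), note that $T_a-T_{a'}\ge0.49\Delta^2$ at $(0,u_a)$, while corresponding fence terms differ in $t$ by at most $\frac\Lambda3|u_a-u_{a'}|_1\le(\frac13+o(1))\Delta^2$. The statement about background planes follows from strong convexity. Fact (B) follows from (A), Taylor's formula and $\Lambda^2=R^{16}\varepsilon$. Fact (C) follows from Lemma 4.1(a) and the fences.

A *hit* at $a$ is a step whose cut is a plane $\ell_k$ of $a$. Let $N_a$ be the ball of radius $R\rho$ about $y^a$. All sides of rectangles have the form $3\cdot2^{-j}$. Choose numbers $\delta_1\in[R^2\rho,2R^2\rho)$ and $\delta_2\in[R^5\varepsilon,2R^5\varepsilon)$ of this form. Call a rectangle *large* if all its sides are at least $\delta_1$.

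LEMMA 4.2. *The points $u_a$ can be chosen so that, in every simplex run, at least $c\Lambda^{-m}$ central sites $a$ have the following properties.*

*(i) Every hit at $a$ has $\delta_H\le L\Lambda$ and $y^H\in N_a$. The cuts active at $y^H$ are planes of sites within $CL\Lambda$ of $a$.*

*(ii) $N_a$ lies in the interior of a cube of the grid $\delta_1\mathbb Z^p$. It misses the hyperplane $q_1=q_2$ of every large rectangle that contains it and has $\delta_H\le L\Lambda$.*

*(iii) No point of $N_a$ is the unique common point of $p$ planes of other sites within $CL\Lambda$ of $a$.*

*Proof.* (i) For a hit at a central site $a$, (B) and (C) put $w^H$ within $C\rho$ of $y^a$. By Lemma 2.1, $H$ is then within $C(\delta_H+\rho)$ of $\mathcal M$. Only $O((L\Lambda)^{-m})$ such rectangles have $\delta_H>L\Lambda$, and each hits at most one site. Discard those sites.

For a hit at a remaining site, let $P$ be the last ancestor of $H$ with $\delta_P>L\Lambda$. If $y^P\in Y$, then $g(y^H)\ge LB(P)\ge1-C(L\Lambda)^2$. Otherwise, by (A), the cut of $P$ belongs to a site within $CL\Lambda$ of $a$, and (B) applies to it. In both cases $t\ge G-C(L\Lambda)^2$ at $y^H$. Since $(L\Lambda)^2=o(\rho)$, property (i) follows from (A) and (B).

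(ii), (iii) Choose the $u_a$ independently and uniformly in their balls. The number $1$ is at distance $\delta/3$ from every grid $\delta\mathbb Z$ with $\delta=3\cdot2^{-j}$. The manifold $\mathcal M$ is transversal to the hyperplanes $y_j=\text{const}$ for $j\ge3$.

It is also uniformly transversal to the hyperplanes $q_1=q_2$ in question. Indeed, if $H$ has sides $\omega_j$, the derivative of $q_2-q_1$ along the tangent vector $(0,0,y_3,-y_4,0,\dots,0)$ of $\mathcal M$ is
$$\omega_4/y_4-\omega_3/y_3+O(\delta_H^2).$$
This has absolute value at least $c\delta_H$, because $\omega_3/\omega_4\in\{\frac12,1,2\}$.

There are $O(L)$ relevant depths, and at each depth the possible rectangles form $O(1)$ grids. Hence (ii) fails with probability $O(LR\rho/\delta_1)=O(L/R)$. Given the other sites, (iii) excludes $L^{O(1)}$ points, so it fails with probability at most $L^{O(1)}R\rho/\Lambda=o(1)$. Some choice therefore satisfies (ii) and (iii) at all but a fraction $o(1)$ of the central sites. □

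### 4.3. THE RUN AT ONE SITE

Fix a simplex run and a site $a$ as in Lemma 4.2. By (ii), the large rectangles that meet $N_a$ form a chain and contain $N_a$ in their interiors. Within $O(\delta_1)$ of $y^a$, only planes of $a$ attain $F$, and
$$g=1+\gamma\varepsilon(\theta-WL)+o(\varepsilon),\qquad c\le\gamma\le C. \tag{6}$$
Moreover, $g-\gamma\varepsilon\theta$ is $O(R\rho)$-Lipschitz on $N_a$.

Let $k_0$ be the rank of $(\lceil C_0\log L\rceil,0)$, where $C_0$ is a large constant. Let
$$\bar k=\lfloor p\log_2(\delta_1/(R\delta_2))\rfloor=\tfrac p2\log_2(1/\varepsilon)-O(L).$$
Since $\bar k\le L^2/2$, all ranks $k\le\bar k$ have stage at most $L-2$, so $\theta_k\le WL-W/2$. The *progress* is the maximum of $k_0$ and the ranks hit so far at $a$.

For $|u-u_a|_1\le\rho$, let $y^k(u)$ be the point with $X=X^k$, $\theta=\theta_k$ and the given $u$. While the progress is $k\le\bar k$, Lemma 4.1(b) and (B) give $y^k(u)\in Z$. By (6), the selected rectangle then satisfies
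$$LB(H)\le g(y^k(u))\le1-\gamma\varepsilon W/3<\phi-\varepsilon, \tag{7}$$
so the algorithm does not stop. The run is finite by Theorem 2.1, so the progress eventually exceeds $\bar k$. In the rest of this section we consider only steps that begin with progress at most $\bar k$.

LEMMA 4.3. *Every selected rectangle that meets $N_a$ has sides at least $cR\delta_2$. At every hit at $a$, the trial point satisfies $\theta\ge b(X)$, and $\theta$ equals $b_1(X)$ or $\ell_{s,0}(X)$ for a previously hit $\ell_{s,0}$.*

*Proof.* Suppose that a selected $H$ meets $N_a$ and has $\delta_H=O(\delta_1)$. Then $\delta_H^2=o(\varepsilon)$, so (7) gives $g(y^H)<1$. The cut of $H$ is therefore a plane of $a$, and it differs from the cuts of the ancestors of $H$. At most $\bar k+2^m+4$ planes of $a$ occur as cuts. Hence the sides of $H$ are at least $c\delta_12^{-\bar k/p}\ge cR\delta_2$.

Only $2^m+3$ planes of $a$ are not of the form $\ell_k$. So a hit occurs no later than the selection of the last large rectangle in the chain, and the first hit comes from a large rectangle $H$. By (i) and (ii), $y^H$ is interior to $H$, and $q_1\ne q_2$ at $y^H$. Since it comes from a basic solution, $y^H$ lies on $p$ independent cuts of $Z_H$. By (i) and (iii), one of these belongs to $a$. By (B), all of them do.

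The normals of $b_0$ and the fences span only $m+1=p-2$ dimensions, so $b_1$ and $b_2$ are among the $p$ cuts. If $b_0$ were not among them, then $m+1$ independent fences would be active. This would force $u=u_a$ and $b_1(X)=b_0(X)-R^4$, which is impossible for $|X|\le4R$. Thus $b_0,b_1,b_2$ are all cuts of $Z_H$. Later hits come from descendants of $H$. So every hit satisfies $\theta\ge b(X)$, and by (B) only planes of $a$ are active at its trial point.

Now consider any hit. We have $|y_1-1|,|y_2-1|\le CR^4\varepsilon<\delta_2/3$, so the bounds of the rectangle on $y_1$ and $y_2$ are inactive. Every plane of $a$ other than $b_1$ and the $\ell_{s,0}$ has $\xi_1$-slope at least $R^{-3}$. Suppose that only such planes are active. Move $y^H$ in the direction $(-1-\zeta,\,1-\zeta,\,0,\dots,0)$ with $\zeta=cR^{-3}$. This fixes $u$ and $t$ and makes all active cuts slack. Both $q_1$ and $q_2$ change at the rate $-2\zeta+O(L\Lambda)<0$, which contradicts the optimality of $y^H$. □

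LEMMA 4.4. *Each step increases the progress by at most one.*

*Proof.* There are $O(\log L)$ hits with $\delta_H>\Lambda/L^7$, and they precede all other hits. By Lemmas 4.3 and 4.1(c), the first has stage at most $2$, and each later one raises the highest stage by at most one. Their ranks are therefore at most $k_0$.

Consider any other hit, made at progress $k$. By Lemmas 4.3 and 4.1(d), it suffices to show that $\theta\le\theta_k+\frac14$ at $y^H$. If $H$ is not large, this follows from (6) and (7).

Let $H$ be large, and suppose that $\theta>\theta_k$. Define $y^*$ by
$$X^*=X^k,\qquad \theta^*=\theta_k,\qquad u^*=u_a+(1-2\theta/R^4)(u-u_a).$$
Each fence of $a$ in $Z_H$ satisfies $\varphi_e(u)\le\theta-b_0(X)\le2\theta$, and hence $\varphi_e(u^*)\le0$. Thus $y^*\in Z_H\cap N_a\subset H$. Also $|y^H-y^*|\le C\theta\varepsilon/\Lambda$, by Lemma 4.1(a) and the definition of the core. The Lipschitz bounds on $g-q_H$ and $g-\gamma\varepsilon\theta$ give
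$$0\ge q_H(y^H)-q_H(y^*)\ge\gamma\varepsilon(\theta-\theta_k)-CL^{-7}\theta\varepsilon .$$
Since $\theta_k\le L^5$, we obtain $\theta\le\theta_k+o(1)$. □

*Proof of Theorem 2.2(b).* For $k_0\le k\le\bar k$, let $j_k$ be the step in which the progress passes from $k$ to $k+1$. For $k<\bar k$, step $j_{k+1}$ hits rank $k+2$. By Lemma 4.1(d), its trial point has $\theta>\theta_k+\frac14$. For all but $O(L)$ values of $k$ its rectangle is not large, and then (6) shows that its bound exceeds $g(y^k(u))$ for every $u$.

On the other hand, a rectangle that is live at the start of step $j_k$ and contains some $y^k(u)$ has bound at most $g(y^k(u))<\phi$. It cannot be discarded. For these values of $k$, the selection rule forces it to be bisected in one of the steps $j_k,\dots,j_{k+1}-1$.

Let $\bar y(u)$ be the point of $\mathcal M$ over $(0,u)$. All the points $y^k(u)$ are within $CR^4\varepsilon$ of $\bar y(u)$. By transversality, for at least half of the $u$ with $|u-u_a|_1\le\rho$, these points and $\bar y(u)$ lie in the interior of one cube of the grid $\delta_2\mathbb Z^p$. By Lemma 4.3, this cube lies in a single live rectangle at each step considered. At step $j_{k_0}$ that rectangle has diameter at most $L\Lambda$. It is then bisected at least $\bar k-k_0-O(L)$ times. So the run creates a rectangle that contains $\bar y(u)$ and has diameter at most
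$$CL\Lambda\,2^{-(\bar k-k_0-O(L))/p}\le\varepsilon\,2^{O(L\log L)} .$$

Taken over the sites of Lemma 4.2, such rectangles cover a subset of $\mathcal M$ of $m$-dimensional measure at least $c(\rho/\Lambda)^m=cR^{-12m}$. There are therefore at least $\varepsilon^{-m}2^{-O(L\log L)}$ of them. Each step creates two rectangles, and the theorem follows. □

## 5. Computational issues

The slow runs bisect rectangles on which $q_H$ is already accurate to $o(\varepsilon)$. This is easily prevented. Modify step k.4 as follows: *if $\delta_H\le\delta_0=c_0\sqrt\varepsilon$, keep $H$ and recompute $y^H$ and $LB(H)$ with the current $Z$.* The bounds remain valid, and no step needs more subproblems than before.

THEOREM 5.1. *If $c_0$ is a sufficiently small constant depending on $p$ and $\kappa$, the modified algorithm stops within $O(\varepsilon^{-(p-1)/2})$ steps, uniformly on $\mathcal C(p,\kappa)$.*

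*Proof.* We use the packing argument of [3, 5]. Lemma 2.1 still holds and bounds the number of bisections. Relation (2) holds with later selections of a small rectangle in place of its descendants.

Give each selection $i$ of a small rectangle the label $\zeta_i=z_i+\nabla F_i$. The labels are bounded, and
$$|\zeta_j-\zeta_i|^2\ge|z_j-z_i|^2+2\langle\nabla F_j-\nabla F_i,z_j-z_i\rangle .$$
The inner product is nonnegative by convexity. For selections $i<j$ of the same rectangle, it equals $(\ell_j-\ell_i)(z_j)-(\ell_j-\ell_i)(z_i)$, which is at least $c\varepsilon$ by (2). So a ball of radius $\sqrt\varepsilon$ contains labels from $O(1)$ rectangles, and $O(1)$ labels from each. There are thus $O(\varepsilon^{-d/2})$ labels. □

The proof of Theorem 2.2(a) applies to the modified algorithm as well, so this order is exact.

## 6. Concluding remarks

For fixed $p$ and uniformly conditioned instances, we have shown the following.

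(1) For $p\le4$, outdated bounds cost at most a polylogarithmic factor in the worst case.

(2) For $p\ge6$, they raise the worst-case exponent from $(p-1)/2$ to exactly $p-3$. On the instances of Section 4, all but a vanishing fraction of the steps add no new inequality.

(3) Declining to bisect rectangles of diameter below $c_0\sqrt\varepsilon$ restores the exponent $(p-1)/2$, still without computing vertices of $Z$.

We have not determined the exponent for $p=5$, which lies in $[2,2.05]$. Our lower bounds are asymptotic, and their instances depend on $\varepsilon$. We do not know whether one fixed instance attains the exponent $p-3$.

## Appendix

*Proof of Lemma 3.3.* Constants here may depend on $\eta$. The covering by half-size copies is modelled on the use of Macbeath regions in [6].

Let $\Pi$ be an orthogonal projection of rank $k\in\{1,2\}$, and let $h\ge\delta^2$. Put
$$\mu=h/\delta^2,\qquad M=\Pi+\mu(I-\Pi),\qquad \tilde F(z)=F(z)+\tfrac12\langle z,Mz\rangle,$$
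and let $\mathcal E_a=\{\zeta\mid\langle\zeta,M^{-1}\zeta\rangle\le2a\}$. The sum rule for approximate subdifferentials gives
$$\partial_aF(z)+Mz+\mathcal E_{a'}\subseteq\partial_{a+a'}\tilde F(z),\qquad \partial_a\tilde F(z)\subseteq\partial_aF(z)+Mz+\mathcal E_a .$$
So for $|z|,a\le C$, all the sets $\partial_a\tilde F(z)$ lie in one set of volume $O(\mu^{d-k})$. The ellipsoid $\mathcal E_h$ contains a ball of radius $h/\delta$ in $\ker\Pi$.

Let $\Phi(z,\zeta)=\tilde F(z)+\tilde F^*(\zeta)-\langle z,\zeta\rangle\ge0$, so that $\partial_a\tilde F(z)=\{\zeta\mid\Phi(z,\zeta)\le a\}$. Then
$$\Phi(z,\zeta)-\Phi(z',\zeta)-\Phi(z,\chi)+\Phi(z',\chi)=\langle\zeta-\chi,z'-z\rangle. \tag{8}$$
For a convex body $K$, let $K^\circ$ be its half-size copy about its centroid. If $\chi\in K^\circ$, then $\chi+c(K-K)\subseteq K$. Hence (8) gives
$$K\subseteq\partial_a\tilde F(z),\quad K^\circ\cap\partial_a\tilde F(z')\ne\emptyset\quad\Longrightarrow\quad|\langle\zeta,z'-z\rangle|\le Ca\ \text{ for all }\zeta\in K-K. \tag{9}$$

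For each node $H$ being counted, let $v$ be a slope attaining $S_H$, and let $\nu=v/|v|$. Put $h^*=Cs\delta$, with $C$ large. By (2) and (3),
$$[0,v]\subseteq\partial_{h^*}\psi(z_{H'})\quad\text{for every inner }H'\subseteq H. \tag{10}$$

*Case 1: tops.* Take $k=1$ and $h=h^*$. Group the nodes by a coordinate projection $\Pi$ with $|\Pi\nu|\ge d^{-1/2}$. By (10), $K_H=\partial_{2h}\tilde F(z_H)$ contains a ball of radius $cs$. By (9), if $K_H^\circ$ meets $K_{H'}^\circ$, then $|z_H-z_{H'}|\le C\delta$. So these sets have bounded overlap, and their number is at most $C\mu^{d-1}s^{-d}\le C\delta^{1-d}/s$. Since $\delta^2$ is of order $\varepsilon$, this is the required bound.

*Case 2: bent nodes.* Take $k=2$. For each $H$, choose $H'$ as in Definition 3.1, and write $z=z_{H'}$ and $V=V_{H'}$. Group the nodes by dyadic numbers $h$ and $r$ with $h\le h_{H'}<2h$ and $r\le\operatorname{diam}V<2r$. There are $O(\log^2(1/\varepsilon))$ groups, and $r\ge ch/\delta$.

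The set $V$ contains a triangle with longest side at least $r$ and corresponding height at least $ch/\delta$. By compactness, some $\Pi$ in a fixed finite family satisfies $|\Pi\zeta|\ge c|\zeta|$ both for $\zeta=\nu$ and for all $\zeta$ parallel to this triangle. Group the nodes by $\Pi$ as well.

The body
$$K_H=V+\nabla T+Mz+\mathcal E_h\subseteq\partial_{7h}\tilde F(z)$$
contains a ball of radius $ch/\delta$ and has volume at least $cr(h/\delta)^{d-1}$. As in Case 1, the sets $K_H^\circ$ have bounded overlap. We will show that
$$\operatorname{vol}\bigcup_H K_H\le C(r/s)\,\mu^{d-2}. \tag{11}$$
The group then has at most $C\delta^{3-d}/(sh)\le C\delta^{3-d}/(s\varepsilon)$ members, as required.

By (3), we may assume that $h^*\ge7h$. Then $K_H^*=\partial_{2h^*}\tilde F(z)$ contains $K_H$, a translate of $[0,v]$, and a ball of radius $\sqrt{h^*}$. Choose a maximal subfamily whose sets $(K_H^*)^\circ$ are disjoint. The volumes of its sets $K_H^*$ sum to $O(\mu^{d-2})$.

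Fix a chosen node $H$, with data $z$ and $\nu$. Let $P$ be any node of the group, with point $z'$, such that $(K_P^*)^\circ$ meets $(K_H^*)^\circ$. Applying (9) to $K_H^*$ gives
$$|z'-z|^2\le C\delta,\qquad |\langle\nu,z'-z\rangle|\le C\delta .$$
Applying (9) to $K_P^*$ and then using (8) gives $K_P\subseteq B:=\partial_{Ch^*}\tilde F(z)$. Since $\Phi(z,\cdot)$ is convex with minimum $0$, we have $\operatorname{vol}B\le C\operatorname{vol}K_H^*$.

Put $\vartheta=(\nabla^2G(z)+M)^{-1}\nu$. Because $I\preceq M\preceq\nabla^2G(z)+M\preceq CM$,
$$|\vartheta|\le1,\qquad \langle\vartheta,M\vartheta\rangle\le1,\qquad \langle\vartheta,\nu\rangle\ge c|\Pi\nu|^2\ge c .$$
We have $0\in V$ for every node, and $\delta_0\le h/\delta=O(r)$. So each point of $K_P$ lies within $O(r)$ of $\nabla G(z')+Mz'+\mathcal E_h$. By Taylor's formula, its inner product with $\vartheta$ equals
$$\langle\vartheta,\nabla G(z)+Mz\rangle+\langle\nu,z'-z\rangle+O\big(|z'-z|^2+r+\sqrt h\big)=\langle\vartheta,\nabla G(z)+Mz\rangle+O(r),$$
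where we used $\delta\le\sqrt h\le h/\delta$.

All these sets $K_P$ therefore lie in one slab on which $\langle\vartheta,\cdot\rangle$ varies by $O(r)$. On the convex body $B$ it varies by at least $cs$, because $B$ contains a translate of $[0,v]$. The slab thus contains a fraction $O(r/s)$ of the volume of $B$. Summing over the chosen nodes proves (11). □
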